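# Minimax Rates of ℓ₁-Bounded Graph Neural Networks: Matching Bounds and the Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghasemi and Pishro-Nik studied ReLU message-passing networks with $L$ layers, input dimension $d$ and total $\ell_1$ weight budget $v_s$. They stated minimax lower bounds of order $\sqrt{\log d/n}$ for graph-level prediction and $d/\log n$ for node-level prediction. This paper determines the worst-case minimax risk of that class in both settings, for mean aggregation, bounded features and unrestricted width. Our upper and lower bounds agree up to logarithmic factors in the sample size, dimension, depth, budget and noise level simultaneously. At a fixed signal-to-noise ratio, the rate is

$$\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt d}{n^{3/4}}\Big\}+\min\Big\{\frac Ln,\ \frac1{n^{2/3}}\Big\}.$$

When $d$ grows polynomially and the first term dominates by a power of $n$, the bounds agree up to constants. The second term is caused by message passing: we prove that it disappears for feed-forward networks of every depth. It follows that the $n^{-1/2}$ rate holds only in high dimension, and that the $d/\log n$ bound does not hold as stated.

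## 1 Introduction

A graph neural network (GNN) alternates neighborhood averaging with learned nonlinear maps. When its width is unrestricted, its capacity must be controlled through the size of its weights. A natural choice is a bound on the sum of their absolute values.

For this class, Ghasemi and Pishro-Nik (henceforth GP) state the lower bound

$$\mathcal R^{\rm graph}_n\ \gtrsim\ \frac{\sigma v_s}{L}\sqrt{\frac{\log d}{n}} \tag{1}$$

for all $n\ge1$ and $d\ge2$. For node prediction on graphs with a small spectral gap, they state a bound of order $d/\log n$. Neither comes with an upper bound, and the hard functions in both proofs ignore the edges of the graph. Two questions therefore remain: *What is the minimax rate of this class, and does message passing change it?*

We answer both. First, we construct three families of hard networks. One varies a single neuron, one varies many small neurons, and one varies the layers of a deep network of width one. The last family encodes monotone regression in the graph.

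Second, we show that no harder family exists, up to logarithms. The budget forces every network to concentrate along a single chain of neurons. As a result, all but $O(1/\epsilon)$ of its nonlinear layers can be removed at a uniform cost of $O(\epsilon)$, however deep it is.

Our contributions are the following.

1. We prove lower bounds for both prediction settings, with new regimes $\sqrt d\,n^{-3/4}$, $L/n$ and $n^{-2/3}$. In high dimension, the factor $v_s/L$ in (1) becomes $(v_s/L)^L$ (Theorem 1).
2. We prove a matching upper bound on all graphs and at all widths (Theorem 2).
3. We separate GNNs from feed-forward networks under the same budget. In fixed dimension and at large depth, the former have rate $n^{-2/3}$ and the latter have rate at most $n^{-3/4}$, up to logarithms (Theorem 3).

## 2 Related Work

The closest work is GP, whose architecture, budget and risks we adopt. It builds on Golestaneh, Taheri and Lederer (2024), who give a lower bound of order $(v_s/L)^L\sqrt{\log d/n}$ for feed-forward networks in sufficiently high dimension. Their class constrains each first-layer neuron separately, whereas here all neurons share one budget. For the shared budget, Taheri, Xie and Lederer (2021) prove a feed-forward upper bound proportional to $\sqrt{L\log P}\,\log n/\sqrt n$, where $P$ counts the parameters. We remove the width from such bounds and improve the power of $n$ when $d\ll\sqrt n$. Our high-dimensional rate is the classical one for linear regression over an $\ell_1$ ball (Tsybakov, 2003; Raskutti, Wainwright and Yu, 2011).

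**Norm-based complexity.** Our upper bound uses several established ideas. Rescaling of units and path norms come from Neyshabur, Tomioka and Srebro (2015). Barron and Klusowski (2018) normalize path weights into a Markov law and use square roots of its marginals. Layerwise contraction appears in Bartlett and Mendelson (2002) and in Golowich, Rakhlin and Shamir (2018). The latter also show that a deep norm-bounded network with substantial output must contain a nearly rank-one layer, and Lemma 3 is in that spirit. Nakhleh and Nowak (2026) give recent complexity bounds for deep variation spaces.

**Generalization of GNNs.** Garg, Jegelka and Jaakkola (2020) bound Rademacher complexity through computation trees. Chen, Donnat, Klopp and Schmidt-Hieber (2026) obtain node-regression rates for linear graph convolutions followed by a ReLU network, under a compositional model. These results concern different classes and do not give the rates above.

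## 3 Problem Formulation and Main Result

**Graphs and terminology.** Graphs $G=(V,E)$ are finite, simple and undirected. Each vertex has features in $[-1,1]^d$, collected in $X$. The operator $S$ averages over neighbors and returns zero at isolated vertices. The letters $c,C$ denote positive absolute constants.

**ReLU graph neural networks.** With $\phi(t)=\max\{t,0\}$ and $h^{(0)}_u=x_u$, set

$$h^{(\ell)}_u=\phi\big(W^{(\ell)}(Sh^{(\ell-1)})_u+B^{(\ell)}h^{(\ell-1)}_u\big),\qquad \ell=1,\dots,L.$$

Hidden widths are arbitrary, the output is scalar, and there are no biases. The class $\mathcal F_{\rm GNN}$ consists of the networks with

$$\sum_{\ell=1}^L\big(\|W^{(\ell)}\|_1+\|B^{(\ell)}\|_1\big)\le v_s,$$

where the norms are entrywise. The node-level output is $h^{(L)}_u$, and the graph-level output is its average over $u$.

**Risk notions.** Labels are values of $f^\star\in\mathcal F_{\rm GNN}$ plus independent centered Gaussian noise of variance $\sigma^2$.

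*Graph-level (inductive) risk.* We observe $n$ labeled graphs drawn independently from a law $P$, and put

$$\mathcal R_n^{\rm graph}=\sup_P\ \inf_{\hat f}\ \sup_{f^\star}\ \mathbb E\|\hat f-f^\star\|_{L_2(P)}^2 .$$

*Node-level (transductive) risk.* We observe a connected graph with its features, and labels on a uniformly random set of $n$ vertices. We put

$$\mathcal R_n^{\rm node}=\sup_{(G,X):\,|V|\ge n}\ \inf_{\hat f}\ \sup_{f^\star}\ \mathbb E\,\frac1{|V|}\sum_{u\in V}(\hat f(u)-f^\star(u))^2 .$$

These are the risks of GP, maximized over the design. We write $\mathcal R_n$ for either one.

**Rates.** Define the signal scale and the effective sample size by

$$\Lambda=(v_s/L)^L,\qquad N=n\Lambda^2/\sigma^2,$$

and let

$$\rho_d=\min\Big\{\sqrt{\frac{\log(2+d/\sqrt N)}{N}},\ \frac{\sqrt d}{N^{3/4}}\Big\},\qquad \rho_L=\min\Big\{\frac LN,\ \frac1{N^{2/3}}\Big\}.$$

Throughout, $d\ge2$, $L\ge3$ and $N\ge1$.

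**Theorem 1** (Minimax Lower Bound). *In both settings,*

$$\mathcal R_n\ \ge\ c\,\Lambda^2\min\Big\{1,\ \frac{\rho_d}{\kappa}+\rho_L+\frac1n\Big\}$$

*with $\kappa=\log^{10}(2N)$. If $d\ge N^\eta$ for some $\eta>0$, then $\kappa$ can be replaced by a constant depending only on $\eta$.*

**Theorem 2** (Minimax Upper Bound). *In both settings,*

$$\mathcal R_n\ \le\ C\Lambda^2\min\Big\{1,\ \rho_d+\big(\log L+\log^2(2N)\big)\big(N^{-3/4}+\rho_L\big)+\frac{\log(dL)\log^5(2n)}{n}\Big\}.$$

*In the inductive setting, the estimator does not need to know $P$.*

**Interpretation of Theorems 1 and 2.** Since $\rho_d\ge cN^{-3/4}$, the two bounds differ by a factor polynomial in $\log(2nNdL)$. The term $\Lambda^2/n$ matters only at low noise. Apart from it, and up to logarithms, there are four regimes.

| Regime | Minimax risk |
|---|---|
| $d\ge\sqrt N$ | $\sigma\Lambda\sqrt{\log(2+d/\sqrt N)/n}$ |
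| $d\le\sqrt N$, and either $d\ge N^{1/6}$ or $L\le\sqrt d\,N^{1/4}$ | $\sigma^{3/2}\sqrt{\Lambda d}\;n^{-3/4}$ |
| $\sqrt d\,N^{1/4}\le L\le N^{1/3}$ | $\sigma^2L/n$ |
| $d\le N^{1/6}$ and $L\ge N^{1/3}$ | $(\sigma^2\Lambda/n)^{2/3}$ |

Inside the first two regimes the logarithmic gap closes. Fix $\sigma$ and $\Lambda$, and let $d\asymp n^a$ and $L\asymp n^b$ with $a>0$ and $b\ge0$. Then

$$\max\{\tfrac12,\tfrac34-\tfrac a2\}<\max\{\tfrac23,1-b\}\quad\Longrightarrow\quad \mathcal R_n\asymp\Lambda^2\rho_d .$$

This covers every $a>0$ at fixed depth, and every polynomial depth when $a>1/6$.

**Sample-size implication.** Up to logarithms, the number of labels necessary and sufficient for a small risk $\Lambda^2\epsilon^2$ is

$$\frac{\sigma^2}{\Lambda^2}\Big(\min\{\epsilon^{-4},\,d^{2/3}\epsilon^{-8/3}\}+\min\{L\epsilon^{-2},\,\epsilon^{-3}\}\Big)+\epsilon^{-2}.$$

**Proof Sketch.** Two layers can share their budget among $K$ neurons, each contributing at scale $K^{-2}$. This stores about $Kd$ bits at squared distance $1/(K^3d)$, which gives $\sqrt d\,N^{-3/4}$. A network of width one can subtract a small amount at each layer, and a graph that forks at a chosen distance reveals a partial sum of these amounts. This gives $\rho_L$ (Appendix B).

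For the upper bound, we prune the network and merge long runs of nearly linear layers into polynomial graph filters (Appendix C). We then record the influential weights and control the others by a Gaussian comparison (Appendix D). Least squares over the resulting cover attains the rate (Appendix E).

## 4 Structural Effects

**Depth is costly only with message passing.** Setting every $W^{(\ell)}=0$ gives feed-forward networks under the same budget.

**Theorem 3** (Feed-Forward Upper Bound). *For this subclass and every depth $L$,*

$$\mathcal R_n\le C\Lambda^2\Big(\rho_d+\frac{\log(2N)}{N^{3/4}}+\frac{\log d\,\log^5(2n)}n\Big).$$

Fix $d,\sigma,\Lambda$ and take $L\ge n^{1/3}$. The feed-forward risk is then $O(n^{-3/4}\log n)$, while the GNN risk is $\Omega(n^{-2/3})$.

**Remark 1** (The range of bound (1)). If $d\ge N\ge\log d$, Theorem 1 gives $\mathcal R_n\ge c\sigma(v_s/L)^L\sqrt{\log d/n}$. For $v_s>L$, this improves on (1) by the factor $(v_s/L)^{L-1}$. For fixed $d,L,v_s,\sigma$, however, Theorem 2 gives $O(n^{-3/4}\log^2n)$, so (1) cannot hold for all $n$. The packing in Lemma 2 of GP needs a support size $r\le d/2$, and this fails at small radii.

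The same conclusion holds for their Gaussian features on a fixed path. Let $R=\sqrt{8\log n}$. Replace any sample with a feature outside $[-R,R]$ by zero features and a pure-noise label. Apply Theorem 2 with scale $R\Lambda$, and predict zero on test inputs outside this range. Since $|f^\star|\le\Lambda\max_{u,i}|x_{u,i}|$, those inputs contribute $O(1/n)$. The risk is thus at most $n^{-3/4}$ up to logarithms.

**Remark 2** (The spectral gap). A path on $2n$ vertices satisfies the spectral condition in Theorem 2 of GP. Our upper bound applies to it for all bounded features, and so rules out the rate $d/\log n$. Their Eq. (18) sums squared errors over vertices, whereas their risk averages them.

**Remark 3** (Other aggregators). The upper bound uses only that $S$ is input-independent and nonnegative, with row sums at most one. It therefore covers sum aggregation on graphs of maximum degree $\Delta\ge1$, with $\Lambda=(\Delta v_s/L)^L$.

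## 5 Conclusion

The minimax risk of $\ell_1$-bounded GNNs has a dimension term and a depth term, and message passing is responsible for the second. Some questions remain open. Logarithmic gaps persist when $d$ is subpolynomial in $N$, or when the depth term or the low-noise term dominates. The depth lower bound uses graphs of large degree, and we do not determine the depth term at bounded degree. Our estimator is also not computationally efficient.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- J. Chen, C. Donnat, O. Klopp and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
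- I. Diakonikolas, D. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016. arXiv:1505.00662.
- V. Garg, S. Jegelka and T. Jaakkola. Generalization and representational limits of graph neural networks. *ICML*, 2020.
- A. Ghasemi and H. Pishro-Nik. Minimax sample complexity of graph neural networks: lower bounds and structural effects.
- P. Golestaneh, M. Taheri and J. Lederer. How many samples are needed to train a deep neural network? arXiv:2405.16696, 2024.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- J. Klusowski and A. Barron. Minimax lower bounds for ridge combinations including neural nets. *ISIT*, 2017.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
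- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010. Full version: arXiv:1009.3896.
- M. Taheri, F. Xie and J. Lederer. Statistical guarantees for regularized neural networks. *Neural Networks*, 2021.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

## A Information-Theoretic and Gaussian Tools

**Normalization.** Let $\mathcal U$ be the class with $\|W^{(\ell)}\|_1+\|B^{(\ell)}\|_1\le1$ in each layer. Its members take values in $[0,1]$, and $t\,\mathcal U\subset\mathcal U$ for $0\le t\le1$. Positive homogeneity and the AM–GM inequality give $\mathcal F_{\rm GNN}=\Lambda\,\mathcal U$. We divide the labels by $\Lambda$ and work from now on with $\mathcal U$ and noise variance $n/N$.

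**Cited results.** Besides Fano's inequality and Dudley's entropy integral, we use the following.

**(T1)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-t^2/2)$. If $M$ centered jointly Gaussian variables are pairwise $\epsilon$-separated in $L_2$, their expected maximum is at least $c\epsilon\sqrt{\log M}$ (Ledoux and Talagrand, 1991).

**(T2)** If two Gaussian vectors have equal means and $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\max Y_i\le\mathbb E\max Y'_i$ (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3).

**(T3)** For $\delta\le1/2$, the laws of sums of $L$ independent Bernoulli variables have a $\delta$-cover in total variation by at most $L\exp(C\log^2(1/\delta))$ such laws (Diakonikolas, Kane and Stewart, 2016, Theorem 1.4).

**(T4)** Let a class of $[0,1]$-valued functions have worst-case Rademacher complexity $\mathfrak R_n$, and fix a member $f^\star$. Write $\|\cdot\|_n$ for the empirical norm of an i.i.d. sample. With probability at least $1-\delta$, every member $f$ satisfies

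$$\|f-f^\star\|_{L_2}^2\le2\|f-f^\star\|_n^2+C\Big(\mathfrak R_n^2\log^3(2n)+\frac{\log(1/\delta)}n\Big).$$

This is Theorem 1 of Srebro, Sridharan and Tewari (2010) for the squared loss, followed by AM–GM.

**Lemma 1** (Fano, product form). *Fix a design in either setting, with loss $\|\cdot\|^2$. Let $q\ge2$, and suppose that $(f_\omega)_{\omega\in[q]^m}\subset\mathcal U$ satisfies*

$$\|f_\omega-f_{\omega'}\|^2\ge\alpha^2d_H(\omega,\omega'),\qquad \mathbb E_\omega\|f_\omega-\mathbb E_\omega f_\omega\|^2\le\beta^2m, \tag{2}$$

*where $d_H$ is Hamming distance and $\omega$ is uniform. Then the minimax risk is at least*

$$c\,m\alpha^2\min\Big\{1,\frac{\log q}{N\beta^2}\Big\}. \tag{3}$$

*Proof.* Use the targets $tf_\omega$ with $t^2=\min\{1,\log q/(4N\beta^2)\}$. Comparing with the data law for the regression function $t\,\mathbb E_\omega f_\omega$, the mutual information $I$ between $\omega$ and the data is at most $Nt^2\beta^2m/2\le(m/8)\log q$.

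Let $tf_{\hat\omega}$ be the target nearest to $\hat f$, and put $p=\mathbb E\,d_H(\hat\omega,\omega)/m$. Independence of the coordinates, Fano's inequality in each coordinate, and concavity give

$$I\ge m\big(\log q-H(p)-p\log(q-1)\big),$$

where $H$ is binary entropy. For $p\le1/4$ the right side exceeds $(m/8)\log q$. Hence $p>1/4$. The claim follows from $\|\hat f-tf_\omega\|\ge\frac t2\|f_{\hat\omega}-f_\omega\|$. ∎

## B Minimax Lower Bound (Proof of Theorem 1)

A *chain* is a finite Markov chain with a root state and a feature vector in $[-1,1]^d$ at each state. We run a network on it by taking $S$ to be the transition matrix, and we read the output at the root. States whose transitions are not specified are absorbing.

**Lemma 2** (Realization by graphs). *If (2) holds in $L_2$ of a random chain, then both risks are bounded below by (3), with a smaller constant.*

*Proof.* The family is finite, so it suffices to approximate its Gram matrix arbitrarily well. By the law of large numbers, we may assume that the chain is uniform on a finite list.

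For each chain and a large integer $M$, build a graph with levels $0,\dots,L$. Level 0 has $M^{2L+1}$ copies of the root. Every other level has $M^{2L}$ copies of each state. Copies inherit features. Join the copies of $s$ at level $k$ to the copies of $s'$ at level $k+1$ by a biregular bipartite graph. Its degree on the level-$k$ side is $\lfloor M^{2k+2}p(s,s')\rfloor$, where $p$ is the transition matrix.

A vertex at level $k<L$ has $(1-o(1))M^{2k+2}$ neighbors in the next level and $O(M^{2k+1})$ in the previous one. By induction on $\ell$, the layer-$\ell$ values at levels $k\le L-\ell$ converge to their values on the chain as $M\to\infty$. Level 0 contains a fraction $1-O(1/M)$ of the vertices, and outputs lie in $[0,1]$. So the graph-level output converges to the output at the root.

For the node-level risk, take the disjoint union over the list and join all level-$L$ vertices to one another. The graph becomes connected, and outputs at level 0 are unchanged. Its node-level Gram matrix converges to the required one. ∎

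In the constructions below, unused layers have $B=1$ and $W=0$.

**Step 1: High dimension.** Suppose $d\ge4\sqrt N$. Put

$$t=\log(2+d/\sqrt N),\qquad m=\lceil\sqrt{N/t}\,\rceil\le2\sqrt N,\qquad q=\lfloor d/m\rfloor.$$

Then $q\ge2$ and $\log q\ge ct$. Take a one-state chain whose features are independent uniform signs, and arrange $mq$ of them in $m$ rows. Let

$$f_\omega=\phi\Big(\frac1m\sum_{i=1}^m x_{i,\omega_i}\Big).$$

For linear forms $y,y'$, symmetry and the identity $y=\phi(y)-\phi(-y)$ give $\|\phi(y)-\phi(y')\|\ge\frac12\|y-y'\|$. So (2) holds with $\alpha^2=1/(2m^2)$ and $\beta^2=1/m^2$. The risk is at least

$$c\min\{1/m,\ mt/N\}\ge c\min\{1,\rho_d\}.$$

**Step 2: Many small neurons.** Let $r\le4\sqrt N$ and $k$ be positive integers, and put $K=\lceil N^{1/4}/\sqrt r\,\rceil$. Suppose there are distinct nonzero vectors $\nu_1,\dots,\nu_K\in\mathbb Z_{\ge0}^r$ with $\|\nu_j\|_1\le k-1$.

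Let $\xi=(s,y,\zeta)$ be uniform on $[-1,1]\times[-1,1]^r\times\{\pm1\}^r$. For $\omega\in\{\pm1\}^{K\times r}$ and a scale $0<\gamma\le1$, define

$$u_j=\frac1k\Big(\langle\nu_j,y\rangle+\frac{\langle\omega_j,\zeta\rangle}{2r}\Big),\qquad f_\omega=\frac{\gamma}{2K^2}\sum_{j=1}^K\phi(u_j-s).$$

If $2r+1\le d$, this is realized on a one-state chain with $\gamma=1$. The first layer has preactivations $(u_j-s)/(2K)$, and the second has weights $1/K$. Step 3 treats smaller $d$.

For fixed $\xi$, the summands are independent under uniform $\omega$, and each has variance at most $\operatorname{Var}_\omega u_j=1/(4rk^2)$. With $m=Kr$, we may thus take $\beta=\gamma/(4K^2rk)$.

For separation we pass to sinusoids, whose orthogonality was also used by Klusowski and Barron (2017). For $|u|\le1$,

$$\int_{-1}^1\phi(u-s)\cos(\pi ks)\,ds=\frac{(-1)^k-\cos(\pi ku)}{\pi^2k^2}.$$

Cauchy–Schwarz in $s$ therefore gives

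$$\|f_\omega-f_{\omega'}\|^2\ge\frac{\gamma^2}{8\pi^4K^4k^4}\,\mathbb E\Big(\sum_j\big[\cos(\pi ku_j)-\cos(\pi ku_j')\big]\Big)^2 .$$

Given $\zeta$, the brackets are orthogonal functions of $y$. The $j$th has mean square $1-\cos\varphi_j\ge2\varphi_j^2/\pi^2$, where $\varphi_j=\pi\langle\omega_j-\omega_j',\zeta\rangle/(2r)\in[-\pi,\pi]$. Averaging over $\zeta$, the expectation is at least $2d_H(\omega,\omega')/r^2$. So we may take $\alpha=\gamma/(2\pi^2K^2rk^2)$.

Since $N^{1/4}/\sqrt r\le K\le3N^{1/4}/\sqrt r$, the risk is at least

$$\frac{c\gamma^2}{k^4}\min\Big\{\frac1{K^3r},\frac{Kr}N\Big\}\ \ge\ \frac{c\gamma^2}{k^4}\cdot\frac{\sqrt r}{N^{3/4}}. \tag{4}$$

**Step 3: Simulating features.** One extra layer realizes Step 2 for every $d\ge2$, with $\gamma\ge cr^{-3}$. Put $D=2r+1$ and $J=2D+1$. The first layer computes

$$g_i=\frac{\phi(x_1-ix_2/J)}{2J+2},\qquad 0\le i\le J.$$

For $1\le i\le2D$, give state $i$ the features $(x_1,x_2)=(i/J,1)$. All other states have zero features. The second difference $\Delta_i=g_{i-1}-2g_i+g_{i+1}$ equals $1/(J(2J+2))$ at state $i$ and vanishes at all other states.

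For $i\le D$, the root moves to state $i$ with probability $\phi(\xi_i)/D$ and to state $D+i$ with probability $\phi(-\xi_i)/D$. Its remaining probability goes to a zero state. For any $w\in\mathbb R^D$, at the root,

$$\frac18\sum_{i=1}^D w_i\,S(\Delta_i-\Delta_{D+i})=\gamma\langle w,\xi\rangle,\qquad \gamma=\frac1{8DJ(2J+2)}.$$

The left side is a second-layer preactivation of total weight at most $\|w\|_1$. Layers two and three can therefore carry out Step 2.

**Step 4: Choosing the frequencies.** Suppose $d<4\sqrt N$. Take

$$r_0=\lceil\log_2(2N)\rceil,\qquad r=\max\{r_0,\lfloor(d-1)/2\rfloor\},\qquad k=r_0+1.$$

Then $d/4\le r\le4\sqrt N$. The nonzero binary vectors on $r_0$ coordinates supply at least $K$ frequencies. Step 3 is needed only if $r=r_0$. So (4) gives the bound $c\rho_d/\log^{10}(2N)$.

If also $d\ge N^\eta$, take instead $r=\lfloor(d-1)/2\rfloor$, $k=\lceil1/\eta\rceil+1$ and $\gamma=1$. For $N$ large in terms of $\eta$, there are at least $r^{k-1}/(k-1)!\ge c_\eta N\ge K$ frequencies, and (4) gives $c_\eta\rho_d$. For the remaining $N$, the factor $\log^{10}(2N)$ is bounded in terms of $\eta$.

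**Step 5: Depth.** We realize the usual staircase family of monotone regression. Put

$$m=\min\{\lfloor L/2\rfloor,\lfloor N^{1/3}\rfloor\},\qquad T=2m,\qquad \delta=\frac1{4m}.$$

For $\omega\in\{0,1\}^m$, let $\delta_{2i-1}=\delta\omega_i$ and $\delta_{2i}=\delta(1-\omega_i)$. Write $t_\ell=\delta_1+\dots+\delta_\ell$, so that $t_T=1/4$. Define

$$y_0=x_1,\qquad y_\ell=\phi(Sy_{\ell-1}-\delta_\ell y_{\ell-1}),\qquad f_\omega=(1+\delta)^{-T}y_T .$$

Dividing each layer by $1+\delta$ shows that $f_\omega\in\mathcal U$. Also $(1+\delta)^{-T}\ge1/2$.

The chain $z_i$ has levels $0,\dots,T$, and each step moves forward one level. It is a single path up to level $T-2i$, where it forks into two equally likely paths. The feature $x_1$ equals 1 at level $T-1$ and at the end of the first branch. It equals 0 elsewhere.

By induction, $y_\ell$ vanishes at levels below $T-1-\ell$ and equals 1 at level $T-1-\ell$. At level $T-\ell$ the recursion therefore reads $y_\ell=\phi(Sy_{\ell-1}-\delta_\ell)$. For $\ell\le2i-1$, its value is $1-t_\ell$ on the first branch and 0 on the second. The fork averages these values, and the remaining layers subtract $t_T-t_{2i-1}$ without reaching zero. At the root,

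$$y_T=\tfrac12(1-t_{2i-1})-(t_T-t_{2i-1})=\frac14+\frac{i-1+\omega_i}{8m}.$$

With $i$ uniform on $[m]$, condition (2) holds with $\alpha=\beta\asymp m^{-3/2}$. The risk is at least $c\min\{m^{-2},m/N\}\ge c\rho_L$.

**Step 6: Unseen inputs.** Compare the targets $0$ and $\phi(x_1)$. In the inductive setting, use one-vertex graphs with $x_1=1$ with probability $1/(2n)$, and $x_1=0$ otherwise. In the transductive setting, use a path on $2n$ vertices with $x_1=1$ at one vertex and 0 at the others. The targets are at squared distance $1/(2n)$. With probability at least $1/2$, they agree on all labeled inputs. The risk is therefore at least $c/n$.

Taking the largest of these bounds proves Theorem 1. ∎

## C Compression of Deep Networks

A *point* is a triple $(G,X,u)$ with $u$ a vertex. Units are functions on points, and $\|\cdot\|_\infty$ is the supremum over all points.

Each entry of a weight matrix is a *link* $e:k\to j$, with weight $\theta_e$ and operator $S_e\in\{I,S\}$. It belongs to the layer of $j$. Thus $h_j=\phi(\sum_{e:k\to j}\theta_eS_eh_k)$. Put $a_k=1$ at the inputs and $b_j=1$ at the output, and define

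$$a_j=\sum_{e:k\to j}|\theta_e|a_k,\qquad b_k=\sum_{e:k\to j}|\theta_e|b_j,\qquad p_e=|\theta_e|a_kb_j.$$

The first sum is over links entering $j$, and the second is over links leaving $k$. We call $p_e$ the *flow* of $e$. By induction, $\|h_j\|_\infty\le a_j$.

If a set $E'$ of links is deleted, the errors $u_j=\|h_j-h_j'\|_\infty$ satisfy

$$u_j\le\sum_{e:k\to j}|\theta_e|\big(u_k+a_k\mathbf 1\{e\in E'\}\big).$$

Unrolling this recursion gives

$$\|f-f'\|_\infty\le\sum_{e\in E'}p_e. \tag{5}$$

In each layer $\ell\ge1$, choose one unit maximizing $a_j$ and call it the *spine* unit. A link in a layer $\ell\ge2$ is a *spine link* if it joins two spine units, and a *side link* otherwise.

**Lemma 3** (Concentration on the spine). *Every nonzero network in $\mathcal U$ satisfies*

$$\sum_{e\text{ side}}\sqrt{p_e}\le21,\qquad \sum_{j\text{ in layer }1}\sqrt{a_jb_j}\le1. \tag{6}$$

*Proof.* Let $A_\ell$ be the largest $a_j$ in layer $\ell$, with $A_0=1$ and $A_{L+1}=A_L$. In layer $\ell\ge1$, the budget gives $\sum_ja_j\le A_{\ell-1}$ and $\sum_jb_j\le1$. So $A_\ell$ is positive and nonincreasing, and the second claim follows by Cauchy–Schwarz.

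For $2\le\ell\le L$, put $t_\ell=1-A_\ell/A_{\ell-2}$. The non-spine units of layer $\ell-1$ satisfy

$$\sum_k a_k\le A_{\ell-2}-A_{\ell-1}\le t_\ell A_{\ell-2}.$$

If the spine links of layer $\ell$ have total absolute weight $\mu$, it follows that $A_\ell\le\mu A_{\ell-1}+t_\ell A_{\ell-2}$. Hence $\mu\ge1-2t_\ell$, and the side links of layer $\ell$ have total absolute weight at most $2t_\ell$. Applied to the next layer, this shows that the non-spine units of layer $\ell<L$ have $\sum_jb_j\le2t_{\ell+1}$. Layer $L$ has no such units.

Let $t=1-A_{\ell+1}/A_{\ell-2}$. This is at least $t_\ell$, and at least $t_{\ell+1}$ when $\ell<L$. Each pair of units has two links, and each side link has a non-spine end. So the side links of layer $\ell$ satisfy

$$\sum a_kb_j\le2\big(tA_{\ell-2}+2tA_{\ell-2}\big)=6tA_{\ell-2}.$$

By Cauchy–Schwarz, their sum of $\sqrt{p_e}$ is at most

$$t\sqrt{12A_{\ell-2}}\le2\sqrt{12}\,\big(\sqrt{A_{\ell-2}}-\sqrt{A_{\ell+1}}\big).$$

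The sum over $\ell$ telescopes to at most $6\sqrt{12}<21$. ∎

For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. For $0<\epsilon\le1/2$, write $D_\epsilon=\log L+\log^2(1/\epsilon)$.

**Lemma 4** (Depth reduction). *There is a set $\mathcal P$ of at most $\exp(CD_\epsilon)$ polynomials of norm at most one with the following property. Every $f\in\mathcal U$ is within $C\epsilon$ in $\|\cdot\|_\infty$ of zero or of a network in which:*

1. *the depth is at most $\min\{L,C/\epsilon\}$ and the hidden widths are at most $C/\epsilon$;*
2. *each layer has at most two spine links, whose operators are $I$, $S$ or $\Pi(S)$ with $\Pi\in\mathcal P$, and all other links have operator $I$ or $S$;*
3. *every unit has incoming absolute weight at most one, and hidden units have $a_j=1$ and $b_j\le1$;*
4. *the inequalities (6) hold, with spine and side labels inherited from $f$.*

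*Proof.* **Pruning.** Delete all side links with $p_e\le\epsilon^2$. By (5) and (6), the error is at most $21\epsilon$, and at most $21/\epsilon$ side links remain. Remove the hidden units that lie on no input–output path of nonzero weights. Each remaining non-spine hidden unit has an outgoing side link, so the hidden widths are at most $1+21/\epsilon$.

Let $M_\ell$ be the largest supremum norm of a unit in layer $\ell$ of the pruned network. This sequence is nonincreasing and at most one. If $M_L<2\epsilon$, we approximate by zero. So assume $M_L\ge2\epsilon$.

Call a layer $\ell\ge2$ *quiet* if it has no side links and $\lfloor M_\ell/\epsilon\rfloor=\lfloor M_{\ell-1}/\epsilon\rfloor$. At most $1+22/\epsilon$ layers are not quiet. A quiet layer has one unit at each end and computes $h_\ell=\phi(T_\ell h_{\ell-1})$. Here $T_\ell$ is a polynomial in $S$ of degree at most one, with $\|T_\ell\|_1\le1$. Let $\delta_\ell$ be the total size of its negative coefficients. Since $h_{\ell-1}\ge0$, we have $M_\ell\le(1-\delta_\ell)M_{\ell-1}$.

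**Removing activations.** In each maximal run of quiet layers, remove every ReLU except the last. We claim that every unit changes by at most $2\epsilon$.

Layers that are not quiet do not increase the largest error. Consider a run starting at layer $s$, and let $\ell$ belong to it. Expand the product $T_\ell\cdots T_s$. The terms with at least one negative factor have total size

$$\prod_{i=s}^\ell\|T_i\|_1-\prod_{i=s}^\ell(\|T_i\|_1-\delta_i)\ \le\ 1-\prod_{i=s}^\ell(1-\delta_i)\ \le\ 1-\frac{M_\ell}{M_{s-1}}\ \le\ \frac{\epsilon}{M_{s-1}}.$$

By induction, the modified input $h'$ to the run satisfies $0\le h'\le M_{s-1}+2\epsilon\le2M_{s-1}$. Hence $y_\ell=T_\ell\cdots T_sh'\ge-2\epsilon$.

For all real $x,y$, we have $|\phi(x)-y|\le\max\{|x-y|,\phi(-y)\}$. With $y_{s-1}=h'$, this gives

$$\|h_\ell-y_\ell\|_\infty\le\max\{\|h_{\ell-1}-y_{\ell-1}\|_\infty,\ 2\epsilon\}.$$

The last ReLU of the run does not increase the error, because $h_\ell\ge0$. This proves the claim.

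**Covering the filters.** Each run is now one layer with one spine link, of weight $\prod_i\|T_i\|_1$ and operator $\Pi(S)=\prod_i(T_i/\|T_i\|_1)$. The depth is at most $C/\epsilon$.

Group the factors of $\Pi$ according to whether their two coefficients have the same sign. This gives $\Pi(t)=\pm P(t)P'(-t)$, where $P$ and $P'$ are generating functions of sums of at most $L$ independent Bernoulli variables. The coefficient norm is submultiplicative. So (T3) with $\delta=\epsilon^2$ supplies a set $\mathcal P$ of the stated size that approximates every $\Pi$ within $4\epsilon^2$. Replacing all filters changes the output by at most $C\epsilon$.

**Rescaling.** Pruning can only decrease the quantities $a$, $b$ and $p$. Merging runs and replacing operators leave them unchanged on surviving units and side links. So (6) persists.

Finally, divide the incoming weights of each hidden unit by its $a_j$, and multiply its outgoing weights by $a_j$. This preserves the function and all flows, and it replaces $(a_j,b_j)$ by $(1,a_jb_j)$. Property 3 follows. ∎

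## D Metric Entropy

Write $\mathcal N(\epsilon,\mathcal H,Q)$ for the covering number of $\mathcal H$ in $L_2(Q)$, where $Q$ is a probability law on points.

**Lemma 5** (Entropy of a cell). *Fix a layered architecture whose operators $S_e$ are polynomials in $S$ of norm at most one. Let $\Theta$ be a set of weight vectors in which every unit has incoming absolute weight at most one. Suppose a vector $\theta^0$ and numbers $\tau_e$ satisfy*

$$\theta_e\theta_e^0\ge0,\qquad|\theta_e-\theta_e^0|\le\tau_e$$

*for all $\theta\in\Theta$ and all $e$. For any numbers $\lambda_e\ge0$, put*

$$r_e(\theta)=\lambda_e|\theta_e-\theta_e^0|+6\tau_e\exp(-\lambda_e^2/2),\qquad w=\sup_{\theta\in\Theta}\sum_{e:k\to j}b_j(\theta)\,r_e(\theta),$$

*where the sum is over all links. Then $\log\mathcal N(\epsilon,\{f_\theta:\theta\in\Theta\},Q)\le Cw^2/\epsilon^2$ for every $Q$.*

*Proof.* It suffices to bound the size of a finite $\epsilon$-separated subset, so assume that $\Theta$ is one. For points $z_1,\dots,z_m$ and a standard Gaussian vector $g$, write $\langle g,h\rangle=m^{-1/2}\sum_ig_ih(z_i)$. Define penalties by $q_k=0$ at the inputs and

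$$q_j(\theta)=\sum_{e:k\to j}\big(|\theta_e|q_k(\theta)+r_e(\theta)\big).$$

We prove by induction over layers that, for every choice of points,

$$\mathbb E\max_\theta\big\{\langle g,h_j\rangle-q_j\big\}\le0. \tag{7}$$

This is clear at the inputs, which do not depend on $\theta$. For a link $e:k\to j$, put

$$F_e^\pm=\max_\theta\{\pm\langle g,S_eh_k\rangle-q_k\}.$$

The value $(S_eh_k)(z_i)$ is the expectation of a random sign times $h_k$ at a random point, with a joint law independent of $\theta$. Any missing mass is placed on a graph with zero features, where all units vanish. Jensen's inequality, the symmetry of $g$ and (7) for unit $k$ therefore give $\mathbb EF_e^\pm\le0$.

Let $Z_e^\pm=F_e^\pm-\mathbb EF_e^\pm\ge F_e^\pm$. Since $|S_eh_k|\le1$, these are 1-Lipschitz functions of $g$. By (T1),

$$\mathbb E\sum_\pm\phi(|Z_e^\pm|-\lambda_e)\le4\int_{\lambda_e}^\infty\exp(-t^2/2)\,dt\le6\exp(-\lambda_e^2/2).$$

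Because $\theta_e$ and $\theta_e^0$ never have opposite signs, every $\theta$ satisfies

$$\theta_e\langle g,S_eh_k\rangle-|\theta_e|q_k-\lambda_e|\theta_e-\theta_e^0|\ \le\ |\theta_e^0|\,Z_e^{\operatorname{sgn}\theta_e^0}+\tau_e\sum_\pm\phi(|Z_e^\pm|-\lambda_e).$$

The first term on the right is read as zero when $\theta_e^0=0$. The right side does not depend on $\theta$, and its mean is at most $6\tau_e\exp(-\lambda_e^2/2)$. Summing over the links entering $j$ proves (7) with the preactivation in place of $h_j$. Since $\phi$ is 1-Lipschitz, (T2) with means $-q_j(\theta)$ proves (7) itself.

At the output, the penalty unrolls to $\sum_e b_jr_e\le w$. Hence $\mathbb E\max_\theta\langle g,f_\theta\rangle\le w$. By the law of large numbers, we can choose points on which the family is $\epsilon/2$-separated in the empirical norm. Then (T1) gives $c\epsilon\sqrt{\log|\Theta|}\le w$. ∎

**Lemma 6** (Entropy of the class). *For every $Q$ and $0<\epsilon\le1/2$,*

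$$\log\mathcal N(C\epsilon,\mathcal U,Q)\le C\Big(E(\epsilon)+\epsilon^{-2/3}\log(1/\epsilon)+\min\{L,1/\epsilon\}\,D_\epsilon\Big), \tag{8}$$

*where $E(\epsilon)=\min\{\epsilon^{-2}\log(2+d\epsilon^2),\ (d/\epsilon)^{2/3}\}$.*

*Proof.* It suffices to cover the networks of Lemma 4. Pad their hidden layers with zero weights to a common width $O(1/\epsilon)$. Order the first-layer units by decreasing $b_j$, so that $b_j\le j^{-2}$ by (6). We partition these networks into cells by recording finitely many data, and apply Lemma 5 to each cell.

**Step 1: Layers above the first.** Mark every spine link and every side link with $p_e>\epsilon^{4/3}$. By (6), there are at most $C\min\{L,1/\epsilon\}+21\epsilon^{-2/3}$ marks.

Record the depth and the positions and operators of the marked links. Also record their weights, rounded toward zero to multiples of $\epsilon^2$. These rounded weights define $\theta_e^0$, and unmarked links get $\theta_e^0=0$. There are $O(\epsilon^{-3})$ possible positions. The logarithm of the number of records is thus at most a constant times the last two terms of (8).

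Take $\tau_e=1$ and $\lambda_e^2=8\log(1/\epsilon)$. For an unmarked link, $b_j|\theta_e-\theta_e^0|=p_e$, and these flows sum to at most $21\epsilon^{2/3}$. Over marked links, $b_j|\theta_e-\theta_e^0|$ sums to $O(\epsilon)$. The exponential terms sum to $O(\epsilon^{-3}\epsilon^4)$. So these layers contribute at most $C\epsilon^{2/3}\sqrt{\log(1/\epsilon)}$ to $w$.

**Step 2: The first layer.** Let $x_j=\chi j^2$, with $\chi>0$ chosen below. Round the $2d$ weights of unit $j$ toward zero to multiples of $\tau_e=x_j/d$, and record the result as $\theta^0_e$.

For $0<t<1$, the number of vectors in $\mathbb Z^{2d}$ of $\ell_1$ norm at most $d/x$ is at most $t^{-d/x}\big(\frac{1+t}{1-t}\big)^{2d}$. With $t=1/(1+x)$, the logarithm of the number of records for unit $j$ is at most

$$Cd\log(2/x_j)\quad\text{if }x_j\le1,\qquad\quad \frac{Cd}{x_j}\log(2x_j)\quad\text{if }x_j>1. \tag{9}$$

Take $\lambda_e^2=2\log\max\{x_j,1\}$. The rounding errors of unit $j$ have total size at most one, so its contribution to $w$ is at most

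$$j^{-2}\Big(\sqrt{2\log\max\{x_j,1\}}+12\min\{x_j,1\}\Big). \tag{10}$$

If $d\epsilon^2\le1$, take $\chi=K^{-2}$ with $K=(d\epsilon^2)^{-1/3}\ge1$. Splitting the sums at $j=K$ shows that (9) sums to at most $CKd$ and (10) sums to at most $C/K$. Both $Kd$ and $(K\epsilon)^{-2}$ equal $(d/\epsilon)^{2/3}$, which is at most $CE(\epsilon)$ in this range.

If $d\epsilon^2>1$, take $\chi=d\epsilon^2$. Then (9) sums to at most $C\epsilon^{-2}\log(2\chi)$ and (10) sums to at most $C\sqrt{\log(2\chi)}$. In this range, $\epsilon^{-2}\log(2\chi)\le CE(\epsilon)$.

**Step 3: Conclusion.** In every cell, $w^2/\epsilon^2\le C\big(E(\epsilon)+\epsilon^{-2/3}\log(1/\epsilon)\big)$. Adding the logarithm of the number of cells proves (8). ∎

By Jensen's inequality, (8) also holds for graph-level outputs: take $Q$ to be the law of a random graph together with a uniform vertex. Doubling the radius, we may take the centers of the covers in $\mathcal U$.

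## E Minimax Upper Bound (Proof of Theorem 2)

**Step 1: Choice of radius.** Put

$$\epsilon^2=\rho_d+\big(\log L+\log^2(2N)\big)\big(N^{-3/4}+\rho_L\big).$$

The zero estimator has risk at most one, so we may assume $\epsilon\le1/2$. We check that the right side of (8) is at most $CN\epsilon^2$.

The function $E$ is nonincreasing. Substituting either branch of $\rho_d$ into the corresponding branch of $E$ gives $E(\sqrt{\rho_d})\le2N\rho_d$. Since $\epsilon^2\ge N^{-3/4}$, we have $\epsilon^{-2/3}\le N\cdot N^{-3/4}$ and $\log(1/\epsilon)\le\log(2N)$. Since $\epsilon^2\ge\rho_L$, we have $\min\{L,1/\epsilon\}\le N\rho_L$. These bounds prove the assertion.

**Step 2: Empirical error.** Let $\|\cdot\|_n$ be the empirical norm on the labeled inputs. Choose a $C\epsilon$-cover $\mathcal C\subset\mathcal U$ in this norm with $\log|\mathcal C|\le CN\epsilon^2$. Let $\hat f$ minimize the residual sum of squares over $\mathcal C$.

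Condition on the inputs, and let $Z_f$ be the residual sum of squares of $f$ minus that of $f^\star$. The noise is Gaussian with variance $n/N$, so

$$\mathbb E\exp\Big(\frac N4\Big[\frac12\|f-f^\star\|_n^2-\frac{Z_f}n\Big]\Big)=1.$$

Sum over $f\in\mathcal C$ and apply Jensen's inequality. Since $\mathbb EZ_{\hat f}\le n\min_{f\in\mathcal C}\|f-f^\star\|_n^2$, we obtain

$$\mathbb E\|\hat f-f^\star\|_n^2\le2\min_{f\in\mathcal C}\|f-f^\star\|_n^2+\frac{8\log|\mathcal C|}N\le C\epsilon^2. \tag{11}$$

**Step 3: Graph-level risk.** By Lemma 6, the entropy at any radius $t\le1$ is at most $Ct^{-2}\log(dL)$, uniformly over measures. Dudley's integral, truncated at $n^{-1/2}$, gives

$$\mathfrak R_n\le C\log(2n)\sqrt{\log(dL)/n}.$$

Apply (T4) with $\delta=1/(2n)$, and bound the loss by one on the exceptional event. Together with (11), this bounds the risk by

$$C\epsilon^2+\frac{C\log(dL)\log^5(2n)}n .$$

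**Step 4: Node-level risk.** Generate the labeled set as follows. Draw vertices $z_1,\dots,z_n$ independently and uniformly. Complete the set of their values to an $n$-element set $T$ by adding uniformly random further vertices. By symmetry, $T$ is uniform. Moreover, given $T$ and its labels, each $z_i$ is uniform on $T$. Thus

$$\mathbb E\,\frac1n\sum_{i=1}^n(\hat f-f^\star)^2(z_i)=\mathbb E\,\frac1n\sum_{u\in T}(\hat f-f^\star)^2(u)\le C\epsilon^2$$

by (11). Applying (T4) to $z_1,\dots,z_n$ as in Step 3 completes the proof. ∎

## F Feed-Forward Upper Bound (Proof of Theorem 3)

We show that the last term of (8) can be dropped when all $W^{(\ell)}=0$. In Lemma 4, each $T_\ell$ is now a positive multiple of the identity, so every operator is $I$. Each layer above the first has a single spine link, which we regard as having weight zero if it was removed.

Let $L'$ be the reduced depth and $P_\ell$ the total side flow in layer $\ell$. By (6), $\sum_\ell\sqrt{P_\ell}\le21$. Give the spine unit index 1 in each layer $\ell\ge2$. In Step 1 of Lemma 6, mark the spine link of layer $\ell$ only if $\ell\in\{2,L'\}$ or $P_\ell>\epsilon^{4/3}$. Mark side links as before. There are now $O(\epsilon^{-2/3})$ marks in total.

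Suppose an unmarked spine link has nonpositive weight. Deleting the side links of its layer then makes the output zero. By (5), the network is within $\epsilon$ of zero and needs no cell.

Otherwise, take $\theta_e^0=1$ on every unmarked spine link $e:k\to j$. The incoming absolute weights of the hidden unit $j$ sum to exactly one, so $b_j|\theta_e-1|\le P_\ell$. These terms add at most $21\epsilon^{2/3}$ to $\sum_eb_j|\theta_e-\theta_e^0|$, and the bound on $w$ changes only by a constant factor.

The entropy at radius $C\epsilon$ is therefore at most $C\big(E(\epsilon)+\epsilon^{-2/3}\log(1/\epsilon)\big)$, whatever the depth. Repeat Appendix E with $\epsilon^2=\rho_d+N^{-3/4}\log(2N)$ and with $\log d$ in place of $\log(dL)$. This proves Theorem 3. ∎
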